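\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\large\centering}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{\bf A short proof of the sharp bounds on the relative treatment effect for ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an ordinal outcome with potential values $Y(1)$ and $Y(0)$, the relative treatment effect is $\gamma=\pr\{Y(1)>Y(0)\}-\pr\{Y(1)<Y(0)\}$. \citet{Lu:2020} found its sharp bounds given the two marginal distributions, and proved sharpness with three lemmas and a seven-step construction. We give a one-page proof that needs no auxiliary result. It matches the quantiles of the two potential outcomes after a cyclic shift, whose size is the second largest of an explicit list of numbers. One inequality then shows that the upper bound is attained. The argument also extends to arbitrary real-valued outcomes.
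\end{abstract}

\section{Partial identification with ordinal outcomes}\label{sec:intro}

Many studies record outcomes on a scale that has an order but no unit of measurement. Let the categories be $0,\ldots,J-1$, from worst to best, and let $Y(1)$ and $Y(0)$ be the outcomes that a unit would have under treatment and under control. Write $p_{kl}=\pr\{Y(1)=k,Y(0)=l\}$ and $\bm P=(p_{kl})_{0\le k,l\le J-1}$. A randomized experiment identifies the row sums $p_{k+}$ and the column sums $p_{+l}$ of $\bm P$, but in general not its entries.

Two parameters that use only the order of the categories are $\tau=\pr\{Y(1)\ge Y(0)\}$ and $\eta=\pr\{Y(1)>Y(0)\}$. A third is the relative treatment effect
\[
\gamma=\pr\{Y(1)>Y(0)\}-\pr\{Y(1)<Y(0)\}=\tau+\eta-1,
\]
the probability of benefit minus the probability of harm. Its sharp bounds $\gamma_L$ and $\gamma_U$ are its minimum and maximum over all non-negative matrices $\bm P$ with the given row and column sums.

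\citet{Lu:2018} found the sharp bounds on $\tau$ and $\eta$, and \citet{Fay:2018} combined them into bounds on $\gamma$ that need not be sharp. \citet{Lu:2020} obtained closed forms for $\gamma_L$ and $\gamma_U$. Nearly all the work in their proof goes into attaining the bound. They import a lemma on triangular matrices from \citet{Lu:2018}, prove two more lemmas in order to apply it to three blocks of $\bm P$, fill in $\bm P$ in seven steps, and check the entries case by case. To our knowledge, theirs is the only proof of sharpness in the literature. Recently, \citet[Proposition 2]{Tofighi:2026} wrote the bounds in terms of two thresholds and showed, by a pointwise inequality, that they are valid for all real-valued outcomes. That paper refers to \citet{Lu:2020} for sharpness in the ordinal case, and uses the formula as an outer bound for mixed distributions. We use the same two-threshold form, and claim no novelty for it or for the validity of the bounds.

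Our contribution is a short proof of sharpness. It uses a cyclic shift, or rotation, of the quantiles, which is a classical device. Closely related constructions underlie the sharp bounds on the distribution of a sum \citep{Makarov:1981,Ruschendorf:1982,Frank:1987}, and \citet[Theorem 4 and Corollary 6]{Mroz:2016} showed that a rotation maximizes $\tau$ for continuous outcomes. The discrete version is Tian Ji's horse-racing strategy \citep[see][]{Mackenzie:2014}. We also recall that trying every cyclic shift is a folklore solution of the programming-contest version of that problem, which allows ties. What we add is an explicit choice of the shift, together with a counting argument that shows it to be optimal.

Section \ref{sec:main} states the results and Section \ref{sec:examples} illustrates them. The complete proofs follow the references, in the Supporting Information.

\section{Main results: Attaining the bounds on $\gamma$ by a rotation}\label{sec:main}

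\subsection{Notation}

Throughout, $J\ge2$, empty sums are zero, and $x^+=\max(x,0)$. \citet{Lu:2020} state their upper bound in terms of
\[
\delta_{jm}=\sum_{k=j}^{J-1}p_{k+}+\sum_{k=j+m}^{J-1}p_{k+}+\sum_{l=0}^{j-2}p_{+l}-\sum_{l=j+m-1}^{J-1}p_{+l}
\qquad(1\le j\le J-1,\ 1\le m\le J-j).
\]
Let $F_z(t)=\pr\{Y(z)\le t\}$ for $z=0,1$, so that $F_z(-1)=0$, and put
\begin{equation}\label{eq:d}
d_t=\pr\{Y(1)\le t\}-\pr\{Y(0)<t\}=F_1(t)-F_0(t-1)\qquad(t=0,\ldots,J-1).
\end{equation}
Then
\begin{align*}
\delta_{jm}&=\{1-F_1(j-1)\}+\{1-F_1(j+m-1)\}+F_0(j-2)-\{1-F_0(j+m-2)\}\\
&=1-d_{j-1}-d_{j+m-1}.
\end{align*}
As $(j,m)$ varies, $(j-1,j+m-1)$ runs through all pairs $(s,t)$ with $0\le s<t\le J-1$. Hence
\begin{equation}\label{eq:top-two}
\min_{1\le j\le J-1}\ \min_{1\le m\le J-j}\delta_{jm}=1-d_{(1)}-d_{(2)},
\end{equation}
where $d_{(1)}\ge d_{(2)}$ are the two largest entries of $(d_0,\ldots,d_{J-1})$, counted with multiplicity.

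\subsection{Main theorem and its consequences}

The following is Theorem 1 of \citet{Lu:2020}, who state it for $J\ge3$.

\begin{theorem}\label{thm:main}
For any two marginal distributions on $\{0,\ldots,J-1\}$, the maximum of $\gamma$ is
\[
\gamma_U=\min_{1\le j\le J-1}\ \min_{1\le m\le J-j}\delta_{jm}=1-d_{(1)}-d_{(2)}.
\]
\end{theorem}

The proof counts the categories $t$ with $Y(1)\le t\le Y(0)$. This count, capped at two, has mean $1-\gamma$. Category $t$ is counted with probability at least $d_t$, which gives the bound. To attain it, we rotate the quantiles of $Y(0)$ against those of $Y(1)$ by an amount $\theta$. The units that wrap around have mass $\theta$ and contribute at most $2\theta$ to the mean. On the remaining units, category $t$ contributes at most $(d_t-\theta)^+$. At $\theta=d_{(2)}$ these contributions add up to $d_{(1)}+d_{(2)}$.

\begin{remark}
The choice of $\theta$ reflects a familiar formula for the sum of the two largest entries of a vector, $d_{(1)}+d_{(2)}=\min_\theta\{2\theta+\sum_t(d_t-\theta)^+\}$ \citep[e.g.,][]{Ogryczak:2003}. The proof only evaluates the expression in braces at one point. It uses no linear programming duality and no existence theorem for couplings or flows. Empty categories and ties among the $d_t$'s need no separate treatment.
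\end{remark}

The lower bound follows by symmetry, as in Corollary 1 of \citet{Lu:2020}.

\begin{corollary}\label{cor:lower}
Let $e_{(1)}\ge e_{(2)}$ be the two largest of the numbers $e_t=F_0(t)-F_1(t-1)$, $t=0,\ldots,J-1$, counted with multiplicity. Then $\gamma_L=e_{(1)}+e_{(2)}-1$.
\end{corollary}

The construction also gives each of the two terms in the upper bound a meaning.

\begin{corollary}\label{cor:parts}
Under the rotation by $d_{(2)}$, the probabilities of benefit, no change and harm are $1-d_{(1)}$, $d_{(1)}-d_{(2)}$ and $d_{(2)}$. This one joint distribution maximizes both $\eta$ and $\gamma$.
\end{corollary}

In particular, we recover the sharp upper bound $1-d_{(1)}$ on $\eta$, due to \citet{Lu:2018}.

\subsection{Real-valued outcomes}

The first expression for $d_t$ in \eqref{eq:d} makes sense for real-valued outcomes and every real $t$. The same proof shows that the outer bound of \citet{Tofighi:2026} cannot be improved for any pair of marginal distributions, whether discrete, continuous or mixed.

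\begin{theorem}\label{thm:real}
For any two marginal distributions on $\mathbb R$, the supremum of $\gamma$ over all joint distributions with those marginals is $1-\sup_{s<t}(d_s+d_t)$.
\end{theorem}

\begin{remark}
Here the supremum need not be attained. If both marginals are uniform on $(0,1)$, it equals one. However, $\gamma=1$ would require $Y(1)>Y(0)$ almost surely, although the two means are equal.
\end{remark}

\section{Illustrations}\label{sec:examples}

\subsection{An example with three categories}

Take the marginal probabilities $(0.2,0.5,0.3)$ under treatment and $(0.3,0.6,0.1)$ under control. Then $(d_0,d_1,d_2)=(0.2,0.4,0.1)$ and $\gamma_U=0.4$. The rotation by $d_{(2)}=0.2$ gives
\[
\bm P=\begin{pmatrix}0&0.1&0.1\\0.3&0.2&0\\0&0.3&0\end{pmatrix},
\qquad \gamma=0.6-0.2=0.4.
\]
The size of the shift matters. The rotation by $0$ maximizes $\tau$ here, and the rotation by $d_{(1)}=0.4$ maximizes $\eta$, but each gives only $\gamma=0.3$.

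\subsection{A randomized trial}

In the sexual assault resistance trial analyzed by \citet{Lu:2020}, the six categories have counts $(23,15,48,67,121,177)$ under treatment and $(42,40,62,103,184,11)$ under control. The empirical marginals give
\[
(d_0,\ldots,d_5)\approx(0.051,\,-0.011,\,0.005,\,0.013,\,0.049,\,0.025).
\]
The upper bound is $1-d_0-d_4\approx0.900$, which agrees with their estimate. By Corollary \ref{cor:parts}, it is attained by a population in which about $94.9\%$ of the units benefit, $0.2\%$ are unaffected and $4.9\%$ are harmed.

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large\bfseries Supporting Information}
\end{center}

\section{Overview and notation}

Section \ref{sec:proof} proves Theorem \ref{thm:main}. It does not depend on the two later sections, which treat the corollaries and Theorem \ref{thm:real}.

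For each category $t$, let $A_t=\{Y(1)\le t\le Y(0)\}$, and let $C$ be the number of these events that occur. Then $C=0$ if $Y(1)>Y(0)$, $C=1$ if $Y(1)=Y(0)$, and $C\ge2$ if $Y(1)<Y(0)$. Thus $1-\min(C,2)$ is the sign of $Y(1)-Y(0)$, and
\begin{equation}\label{eq:count}
1-\gamma=E\{\min(C,2)\}.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

By \eqref{eq:top-two} and \eqref{eq:count}, we must show that the minimum of $E\{\min(C,2)\}$ is $d_{(1)}+d_{(2)}$.

\subsection{Step 1: Validity of the bound}

Since $A_t=\{Y(1)\le t\}\setminus\{Y(0)<t\}$, every joint distribution with the given marginals has $\pr(A_t)\ge d_t$. For $s\ne t$ we have $\min(C,2)\ge\bm 1_{A_s}+\bm 1_{A_t}$, and so $E\{\min(C,2)\}\ge d_s+d_t$. The best choice of $s$ and $t$ gives $E\{\min(C,2)\}\ge d_{(1)}+d_{(2)}$.

\subsection{Step 2: Attainment of the bound}

\paragraph{Construction.}
Let $\theta=d_{(2)}$. Every $d_t$ is at most one, and the two entries $d_0=p_{0+}$ and $d_{J-1}=p_{+,J-1}$ are non-negative, so $0\le\theta\le1$. Let $U$ be uniform on $(0,1]$, and let $V$ be $U-\theta$ reduced modulo one into $(0,1]$. Then $V$ is also uniform. Define
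\begin{equation}\label{eq:rotation}
Y(1)=\min\{k:F_1(k)\ge U\},\qquad Y(0)=\min\{l:F_0(l)\ge V\}.
\end{equation}
We have $Y(1)\le t$ exactly when $U\le F_1(t)$, and $Y(0)\le t$ exactly when $V\le F_0(t)$. In particular, $Y(1)$ and $Y(0)$ have the required marginal distributions.

\paragraph{Validation.}
If $U>\theta$, then $V=U-\theta$, so $A_t$ occurs exactly when $F_0(t-1)+\theta<U\le F_1(t)$. This interval has length $(d_t-\theta)^+$. Bounding $\min(C,2)$ by $2$ when $U\le\theta$ and by $C$ when $U>\theta$, we obtain
\begin{equation}\label{eq:attain}
E\{\min(C,2)\}\le2\theta+\sum_{t=0}^{J-1}(d_t-\theta)^+=2d_{(2)}+\{d_{(1)}-d_{(2)}\}=d_{(1)}+d_{(2)},
\end{equation}
because only the largest of the $d_t$'s can exceed $\theta=d_{(2)}$. By Step 1, equality holds. \qed

\section{Proofs of Corollaries \ref{cor:lower} and \ref{cor:parts}}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Exchanging $Y(1)$ and $Y(0)$ replaces $\gamma$ by $-\gamma$ and $d_t$ by $e_t$. By Theorem \ref{thm:main}, the maximum of $-\gamma$ is $1-e_{(1)}-e_{(2)}$.
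\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parts}]
Every joint distribution with the given marginals satisfies
\[
1-\eta=E\{\min(C,1)\}\ge\max_t\pr(A_t)\ge d_{(1)}.
\]
Under \eqref{eq:rotation}, the argument for \eqref{eq:attain}, with the cap $1$ in place of $2$, gives $1-\eta\le\theta+\sum_t(d_t-\theta)^+=d_{(1)}$. So the rotation has $\eta=1-d_{(1)}$, the largest possible value. Its probability of harm is $\eta-\gamma=d_{(2)}$, and the remaining probability is $d_{(1)}-d_{(2)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:real}}

Let $D=\sup_{s<t}(d_s+d_t)$. Define $A_t$ for every real $t$, and let $C\in\{0,1,\infty\}$ be the number of these events that occur. Identity \eqref{eq:count} and the argument of Step 1 still hold, so $1-\gamma\ge D$.

For the converse, put $a=\sup_td_t\le1$ and $b=D-a$; these take the places of $d_{(1)}$ and $d_{(2)}$. We have $D\le2a$, and $D\ge a$ because $d_t\to0$ as $t\to\infty$. Hence $0\le b\le a$. Moreover, at most one $t$ has $d_t>b$. Otherwise, for some $\varepsilon>0$, two points would have $d_t>b+\varepsilon$. Choose $r$ with $d_r>a-\varepsilon$. One of the two points differs from $r$, and pairing it with $r$ would give $D>a+b$, a contradiction.

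If $b=1$, then $D=2$ and every joint distribution has $\gamma=-1=1-D$. Otherwise take any $\theta\in(b,1)$ and use \eqref{eq:rotation}, with the minima taken over $\mathbb R$. After discarding the null event $U\in\{\theta,1\}$, both minima exist, and the marginal distributions are again the required ones. Now $Y(0)\ge t$ implies $V>F_0(t')$ for all $t'<t$, and hence $V\ge F_0(t-)=\pr\{Y(0)<t\}$. Therefore, when $U>\theta$, the event $A_t$ implies
\[
F_0(t-)+\theta\le U\le F_1(t).
\]
This requires $d_t\ge\theta>b$, which holds for at most one $t$. For such a $t$ the interval has length $d_t-\theta\le a-b$. Splitting as in \eqref{eq:attain} gives $1-\gamma\le2\theta+a-b$, and the right side tends to $a+b=D$ as $\theta\downarrow b$. \qed

\end{document}
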